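# A Short Convergence Proof for Push-sum Distributed Dual Averaging with Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu, Yuan, Zhang and Zhang gave an error bound for push-sum distributed dual averaging (PS-DDA) over time-varying directed graphs with communication delays, and deduced the rate $\mathcal O(T^{-1/2})$. We prove their bound by telescoping one quantity, the sum of the minimum values of the local proximal problems. Its increase in each round pays for the disagreement between the agents, so no convergence theorem for matrix products and no centralized comparison sequence is needed. The proof is self-contained and allows all initial points and all positive non-increasing step sizes. It also replaces the exponential factor that multiplies the inverse of the smallest push-sum weight by a polynomial one.

**Index Terms.** Distributed optimization, push-sum, dual averaging, communication delays, potential function.

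## I. Introduction

In many networked systems, agents must minimize the average of their private convex costs over links that are directed, intermittent and slow. Dual averaging was introduced by Nesterov [2] and adapted to networks in [3]. The authors of [4] combined it with the push-sum protocol [5], obtaining the PS-DDA algorithm. Push-sum optimization over time-varying directed graphs was analyzed in [6], and [7] represents delays by extra nodes. The main result of [1], its Theorem 2, bounds the error of PS-DDA when both time-varying graphs and delays are present.

The proof in [1] follows the scheme of [3], [4], [6], which has five parts:

- a regret bound for an auxiliary centralized sequence;
- Lipschitz continuity of the proximal map;
- a reachability argument that bounds the push-sum weights from below;
- geometric convergence of products of the mixing matrices;
- an estimate of the ratios $z_i/w_i$, found by unrolling the recursion.

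Other treatments change individual parts. Su [8] handles packet losses by means of ergodicity coefficients. Lin and Liu [9] analyze subgradient-push through an absolute probability sequence, but still use geometric convergence and unrolling. The recent one-step analysis of gradient tracking in [10] takes contraction of matrix products as a hypothesis. Our proof keeps only the reachability argument and replaces the other four parts by one potential inequality.

Several earlier ideas enter it. Telescoping the optimal value of a regularized linear model is Nesterov's argument for a single agent [2]. Weighted convex potentials that are monotone under averaging are known in consensus theory [11], [12]. The closest work we know is that of Pang [13], continued in [14]. For a different algorithm and a quadratically regularized problem, he uses a dual potential that counts data in transit and is monotone when push-sum mass is split or merged. We apply a potential of this kind to dual averaging with a general proximal function, and charge the disagreement directly to its increments. We have not seen this argument elsewhere.

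The contributions are as follows.

1. We prove the error bound of [1, Theorem 2] and its corollary without importing any result on consensus or dual averaging.
2. We improve the network constant from at least $12\Omega m^{2\Omega+1}/\delta$ to at most $8m^2\Omega^2/\delta$. Here $m$ is the number of agents, $\Omega$ is the time scale used in [1], and $\delta$ is the smallest agent weight, which may itself be exponentially small.
3. We show that two auxiliary assertions of [1] fail as printed. Our proof uses neither, so the error bound stands.

Section II describes the model. Section III states and proves the results, Section IV gives the two counterexamples, and Section V concludes.

*Notations:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm on $\mathbb R^d$. Times are nonnegative integers. An edge $(j,i)$ points from $j$ to $i$.

## II. Preliminaries and Formulation

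### A. Problem Formulation

Agents $1,\dots,m$, with $m\ge2$, communicate at time $t$ along a set $\mathcal E(t)$ of directed edges between distinct agents. For a closed convex set $\mathcal X\subseteq\mathbb R^d$, they solve

$$\min_{x\in\mathcal X} f(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x).$$

We regroup the hypotheses of [1] into three assumptions, with constants $L,R>0$.

**Assumption 1.** There is an integer $B\ge1$ such that, for every $\ell\ge1$, the edges in $\mathcal E(\ell B)\cup\dots\cup\mathcal E((\ell+1)B-1)$ form a strongly connected graph on the agents.

**Assumption 2.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, and $f$ has a minimizer $x^*$ on $\mathcal X$.

In particular, every subgradient of $f_i$ has norm at most $L$.

### B. PS-DDA Algorithm

Agent $i$ holds a weight $w_i(t)$, a dual vector $z_i(t)$ and an estimate $x_i(t)$. The point $x_i(0)\in\mathbb R^d$ is arbitrary. For $t\ge1$,

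$$x_i(t)=\arg\min_{x\in\mathcal X}\Big\{\Big\langle \frac{z_i(t)}{w_i(t)},x\Big\rangle+\frac{\psi(x)}{\alpha(t)}\Big\},\tag{1}$$

where the step sizes $\alpha(t)$ are positive and non-increasing.

**Assumption 3.** The proximal function $\psi:\mathbb R^d\to\mathbb R$ is nonnegative and $1$-strongly convex, and $\psi(x^*)\le R^2$.

Let $d_i(t)\le m$ be one plus the out-degree of agent $i$ at time $t$. In round $t$, the agent divides $(w_i(t),z_i(t))$ into $d_i(t)$ equal shares. It keeps one and sends one along each outgoing edge. It then adds the shares that arrive, and adds a subgradient $g_i(t)\in\partial f_i(x_i(t))$ to its dual vector.

### C. Fixed Delay Model

Each edge has an integer delay between $0$ and $\tau_{\max}$. As in [1], [7], an edge of delay $r$ is subdivided by $r$ delay nodes, each of which forwards its whole content in every round. Number the delay nodes $m+1,\dots,n$, and put $g_i(t)=0$ for them. A *node* is an agent or a delay node.

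Let $q_{ij}(t)$ be the fraction of its content that node $j$ passes to node $i$ in round $t$, and let $Q(t)=[q_{ij}(t)]$. Then

$$w_i(t+1)=\sum_{j=1}^n q_{ij}(t)w_j(t),\qquad z_i(t+1)=\sum_{j=1}^n q_{ij}(t)z_j(t)+g_i(t).\tag{2}$$

Initially all dual vectors are zero, agents have weight $1$, and delay nodes have weight $0$. Define

$$\delta=\inf_{t\ge0}\ \min_{1\le i\le m}w_i(t).$$

The model has three immediate properties.

- **(P1)** The columns of $Q(t)$ sum to $1$. Hence $\sum_{i=1}^n w_i(t)=m$.
- **(P2)** Every positive entry of $Q(t)$ is at least $1/m$, and $q_{ii}(t)>0$ for every agent $i$. Hence $w_i(t)\ge m^{-t}$ for agents, and (1) is well defined.
- **(P3)** Every nonzero product $q_{ij}(t)w_j(t)$ is at least $\delta/m$, and $w_j(t)=0$ implies $z_j(t)=0$.

For (P3), note that a delay node has one predecessor and retains nothing. It therefore holds either $(0,0)$ or a single share $(w_k(s),z_k(s))/d_k(s)$ sent earlier by an agent $k$.

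## III. The Convergence

### A. Main Results

Put

$$\hat x_k(T)=\frac1T\sum_{t=1}^T x_k(t),\qquad H=2(m-1)B+m\tau_{\max}.$$

**Theorem 1.** *Under Assumptions 1–3, we have $\delta\ge m^{1-H}$. For every positive non-increasing sequence of step sizes, every agent $k$ and every $T\ge1$, the iterates (1)–(2) satisfy*

$$f(\hat x_k(T))-f(x^*)\le\frac{R^2}{T\alpha(T)}+\frac{KL^2}{T}\sum_{t=1}^T\alpha(t),\qquad K=\frac{2m^2(H+1)^2}{\delta}.\tag{3}$$

The bound of [1] follows by comparing constants. That paper uses

$$\Omega=(m-1)B+m(\tau_{\max}+1),\qquad C=4\,\frac{1+m^{\Omega}}{1-m^{-\Omega}},\qquad \lambda=(1-m^{-\Omega})^{1/\Omega},$$

and a maximizer $t^*$ of $t\lambda^{t-1}$.

**Theorem 2** (the bound of [1, Theorem 2]). *Let $0<\delta_0\le\max\{\delta,\,m^{-(\Omega+1)}\}$ and*

$$\Gamma=\frac{mC}{\delta_0}\Big(\frac1{(1-\lambda)\lambda}+t^*\lambda^{t^*-1}\Big).$$

*Under the hypotheses of Theorem 1, $K\le2\Gamma$. Consequently,*

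$$f(\hat x_k(T))-f(x^*)\le\frac{L^2}{2T}\sum_{t=1}^T\alpha(t)+\frac{R^2}{T\alpha(T)}+\frac{3\Gamma L^2}{T}\sum_{t=1}^T\alpha(t).\tag{4}$$

**Remark 1.** In [1], $\Gamma$ is written with $\delta$, and it is asserted that $\delta\ge m^{-(\Omega+1)}$. That assertion can fail under Assumption 1 (Example 1), although it holds under a stronger connectivity condition (Remark 2). Theorem 2 gives (4) whether $\Gamma$ is computed from the true $\delta$ or from $m^{-(\Omega+1)}$. The summability conditions that [1] places on the step sizes are not needed.

Substituting a step size of order $t^{-1/2}$ in (3), and using $\sum_{t=1}^T t^{-1/2}\le2\sqrt T$, gives the rate.

**Corollary 1.** *If $c\ge K$ and $\alpha(t)=R/(L\sqrt{2ct})$, then*

$$f(\hat x_k(T))-f(x^*)\le 2RL\sqrt{2c/T}.$$

*The choice $c=\frac12+3\Gamma$ gives the bound $2RL\sqrt{(1+6\Gamma)/T}$ of [1, Corollary 1]. The choice $c=K$ gives $4m(H+1)RL/\sqrt{\delta T}$.*

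### B. Proof of Results

A *walk* from $(j,t)$ to $(k,t')$ is a sequence of nodes $j=v_t,\dots,v_{t'}=k$ with $q_{v_{s+1}v_s}(s)>0$ for $t\le s<t'$. By (P2), a walk may wait at an agent for any length of time. Our only lemma is the standard reachability argument (compare [6]), with the delays counted.

**Lemma 1.** *For every node $j$, agent $k$ and time $t$, there is a walk from $(j,t)$ to $(k,t+H)$. Moreover, $\delta\ge m^{1-H}$.*

*Proof:* Let $A(r)$ be the set of agents reachable at time $r$ from $(j,t)$. This set never shrinks, and $A(t+\tau_{\max})$ is nonempty.

Suppose that $A(r)$ is nonempty and omits some agent. The times $r,\dots,r+2B-1$ contain a full block of Assumption 1, so at one of them an edge leaves $A(r)$. Waiting for that edge and crossing it shows that $A(r+2B+\tau_{\max})$ is strictly larger than $A(r)$. All agents are therefore reached by time $t+\tau_{\max}+(m-1)(2B+\tau_{\max})=t+H$.

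By (P2), each such walk carries at least the fraction $m^{-H}$ of its starting weight. Thus $w_k(t+H)\ge m^{-H}\sum_jw_j(t)=m^{1-H}$. For $t<H$, (P2) gives $w_k(t)\ge m^{-t}\ge m^{1-H}$. $\blacksquare$

We also recall that if $h$ is $\sigma$-strongly convex, with $\sigma\ge0$, and $u$ minimizes $h$ on $\mathcal X$, then

$$h(x)\ge h(u)+\frac\sigma2\|x-u\|^2\qquad(x\in\mathcal X).\tag{5}$$

Indeed, for $0<\theta<1$ we have $0\le h(u+\theta(x-u))-h(u)\le\theta\,(h(x)-h(u))-\frac\sigma2\theta(1-\theta)\|x-u\|^2$. Divide by $\theta$ and let $\theta\to0$.

*Proof of Theorem 1:*

Fix $k$ and $T$. Neither side of (3) depends on $\alpha(T+1)$, so we take $\alpha(T+1)=\alpha(T)$. For each node $i$ and $1\le t\le T+1$, let

$$F_i^t(x)=\langle z_i(t),x-x^*\rangle+\frac{w_i(t)}{\alpha(t)}\psi(x).$$

For $1\le t\le T$, let $u_i(t)$ minimize $F_i^t$ on $\mathcal X$. For an agent, this point is $x_i(t)$. At a node of weight zero, $F_i^t\equiv0$ by (P3), and any point of $\mathcal X$ will do. **For $t>T$, put $u_i(t)=x^*$ at every node.** Define

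$$V(t)=\frac1m\sum_{i=1}^nF_i^t(u_i(t)),\qquad \rho(t)=\max\big\{\|u_i(t+1)-u_j(t)\|:\ q_{ij}(t)w_j(t)>0\big\}.$$

Then $\rho(t)=0$ for $t>T$. Write $S=\sum_{t=1}^T\rho(t)$.

*Step 1: movement raises the potential.* Let $1\le t\le T$. Since $\psi\ge0$ and $\alpha(t+1)\le\alpha(t)$, the updates (2) give

$$F_i^{t+1}(x)\ge\sum_{j=1}^nq_{ij}(t)F_j^t(x)+\langle g_i(t),x-x^*\rangle .$$

Take $x=u_i(t+1)$ and apply (5) to each $F_j^t$, with $\sigma=w_j(t)/\alpha(t)$. Summing over $i$ and using (P1), we obtain

$$mV(t+1)\ge mV(t)+\sum_{i,j}\frac{q_{ij}(t)w_j(t)}{2\alpha(t)}\|u_i(t+1)-u_j(t)\|^2+\sum_{i=1}^m\langle g_i(t),u_i(t+1)-x^*\rangle .$$

In the double sum, keep only a term that attains $\rho(t)$. By (P3),

$$V(t+1)-V(t)\ge\frac{\delta\rho(t)^2}{2m^2\alpha(t)}+\frac1m\sum_{i=1}^m\langle g_i(t),u_i(t+1)-x^*\rangle.\tag{6}$$

*Step 2: movement bounds the disagreement.* A walk that starts at an agent meets only positive weights, so its step at time $s\ge1$ changes $u$ by at most $\rho(s)$. Let $i$ be an agent. By Lemma 1, both $(i,t)$ and $(k,t)$ have walks to $(k,t+H)$. Hence

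$$\|x_i(t)-x_k(t)\|\le2\sum_{s=t}^{t+H-1}\rho(s).$$

Waiting at $i$ also gives $\|u_i(t+1)-x_i(t)\|\le\rho(t)$. By convexity and the Lipschitz condition,

$$\begin{aligned}\langle g_i(t),u_i(t+1)-x^*\rangle&\ge f_i(x_i(t))-f_i(x^*)-L\rho(t)\\&\ge f_i(x_k(t))-f_i(x^*)-L\rho(t)-2L\sum_{s=t}^{t+H-1}\rho(s).\end{aligned}\tag{7}$$

*Step 3: telescope.* Since $u_i(T+1)=x^*$, (P1) gives $V(T+1)=\psi(x^*)/\alpha(T)\le R^2/\alpha(T)$. Waiting at agent $i$ from time $1$ to time $T+1$ gives $\|u_i(1)-x^*\|\le S$. As $z_i(1)=g_i(0)$ and $\psi\ge0$, it follows that $V(1)\ge-LS$.

Insert (7) in (6) and sum over $t=1,\dots,T$. Each $\rho(s)$ occurs in at most $H$ of the inner sums, so

$$\begin{aligned}\sum_{t=1}^T\big(f(x_k(t))-f(x^*)\big)&\le V(T+1)-V(1)+(2H+1)LS-\sum_{t=1}^T\frac{\delta\rho(t)^2}{2m^2\alpha(t)}\\&\le\frac{R^2}{\alpha(T)}+\sum_{t=1}^T\Big(2(H+1)L\rho(t)-\frac{\delta\rho(t)^2}{2m^2\alpha(t)}\Big)\\&\le\frac{R^2}{\alpha(T)}+KL^2\sum_{t=1}^T\alpha(t).\end{aligned}$$

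The last step uses $a\rho-b\rho^2\le a^2/(4b)$ for $b>0$. Dividing by $T$ and using the convexity of $f$ proves (3). $\blacksquare$

*Proof of Theorem 2:*

Put $\eta=m^{-\Omega}$. Then $C\ge4/(\eta(1-\eta))$, and

$$\eta=1-\lambda^\Omega=(1-\lambda)\sum_{r=0}^{\Omega-1}\lambda^r\ge(1-\lambda)\,\Omega\,(1-\eta).$$

Therefore $\Gamma\ge mC/(\delta_0(1-\lambda))\ge4\Omega m^{2\Omega+1}/\delta_0$.

Next, $H+1\le2\Omega$. Lemma 1 thus gives $\delta\ge m^{-2\Omega}$, and so $\delta_0\le m^\Omega\delta$. Since $m\Omega\le m^\Omega$ for $m\ge2$,

$$K\le\frac{8m^2\Omega^2}{\delta}\le\frac{8m^2\Omega^2m^\Omega}{\delta_0}\le\frac{8\Omega m^{2\Omega+1}}{\delta_0}\le2\Gamma .$$

Now (4) follows from (3). $\blacksquare$

**Remark 2.** Suppose that *every* $B$ consecutive edge sets have a strongly connected union. Then $2B$ can be replaced by $B$ in the proof of Lemma 1, and $H$ becomes $\Omega-m$. In this case $\delta\ge m^{-(\Omega+1)}$ does hold.

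**Remark 3.** The proof also covers delays that vary from message to message within $\{0,\dots,\tau_{\max}\}$. Give each edge one chain of each length, and route each share along the chain that matches its delay. Properties (P1)–(P3) and Lemma 1 are unchanged. The results therefore hold for every realization of bounded random delays. Random delays are proposed as future work in [1].

## IV. Examples

The following two examples explain why two auxiliary statements of [1] are not reproduced above.

### A. The smallest weight

**Example 1.** Take $m=2$, $B=7$ and no delays, so that $\Omega=9$ and $H=14$. Let the edge $(2,1)$ always be present. Let $(1,2)$ be present exactly when $t\equiv0$ or $13\pmod{14}$. Every block of Assumption 1 contains both edges.

We have $w_2(1)=1$, and this weight is halved in each of the rounds $1,\dots,12$. Hence

$$\delta\le w_2(13)=2^{-12}<2^{-10}=m^{-(\Omega+1)}.$$

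Lemma 1 gives the valid bound $\delta\ge2^{-13}$.

### B. The initial point

**Example 2.** Theorem 1 of [1] is the intermediate estimate from which that paper derives (4). When every agent's ratio $z_i(t)/w_i(t)$ equals $\frac1m\sum_jz_j(t)$, it bounds the error by

$$\frac{L^2}{2T}\sum_{t=1}^T\alpha(t)+\frac{\psi(x^*)}{T\alpha(T)}.$$

Take two agents joined in both directions without delay. Let $\mathcal X=\mathbb R$, $\psi(x)=x^2/2$ and $f_1(x)=f_2(x)=|x-1|$. Choose $x_i(0)=2$, $\alpha(1)=1$ and $T=1$. Then $z_i(1)=w_i(1)=1$ and $x_i(1)=-1$. The error is $2$, whereas the displayed bound is $1$.

The estimate omits the effect of the subgradients at the arbitrary points $x_i(0)$. In our proof, the inequality $V(1)\ge-LS$ accounts for them.

## V. Conclusions

The error bound for delayed PS-DDA follows from reachability and one potential inequality. Movement along the links bounds the disagreement linearly and raises the potential quadratically, and completing the square gives the result. The argument recovers the bound of [1] with a smaller constant and applies equally to bounded time-varying delays. We have not tried to optimize the factor $m^2(H+1)^2$.
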